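\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{definition}{\bfseries Definition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}

\title{\LARGE Ratio Consensus with Running Sums under Independent Packet Drops:\\
\Large A Positivity Analysis Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the running-sum algorithm with which the nodes of a strongly
connected directed network compute a ratio of two sums, such as the average of
their initial values, over links that drop packets. Vaidya, Hadjicostis and
Dom\'inguez-Garc\'ia proved that the algorithm converges almost surely when
transmissions succeed independently, with a fixed positive probability on each
link. They add a virtual node for every link and study the resulting
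inhomogeneous Markov chain through coefficients of ergodicity. In this paper we
give a short proof of their theorem, including its stronger form without a
threshold on the denominator, directly from the update rules. We use no virtual
nodes and no matrices. An entrywise inequality between two runs of the algorithm
that holds at a loss-free step holds forever after. Applied to the error and the
denominator, this shows that each sufficiently long stretch of loss-free steps
permanently reduces the error bound by a fixed factor.
\end{abstract}

\begin{small}
\noindent\textbf{Note to readers:} The whole proof consists of
Lemma~\ref{l_run} and Theorem~\ref{t_main}. It needs only the notation of
Section~\ref{s_prelim}.
\end{small}

\section{Introduction}
\label{s_intro}

The purpose of this paper is to simplify the convergence analysis of the robust
ratio consensus algorithm of Vaidya, Hadjicostis and Dom\'inguez-Garc\'ia
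\cite{PartII}. In ratio consensus, also called push-sum or weighted gossip
\cite{Kempe,Benezit}, the nodes run one linear iteration from two initial
vectors $y_0$ and $z_0$, and each node divides one of its values by the other.
In the robust version the nodes broadcast running sums, so that the next packet
to arrive on a link makes up for those that were dropped. Theorem~1 of
\cite{PartII} states that, on a strongly connected network with independent
packet drops, the ratios converge almost surely to
$\sum_i y_0[i]/\sum_i z_0[i]$ along the steps at which the denominator reaches a
certain threshold. A further argument there extends this to all steps at which
the denominator is positive. We prove both statements at once, under the same
assumptions.

The proof in \cite{PartII} has four stages. First, a virtual buffer is attached
to each link, which turns the iteration into a product of random stochastic
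matrices. Second, the rows of this product are shown to merge, by means of
scrambling matrices, Hajnal's inequality \cite{Hajnal} and a Chernoff bound.
Third, the denominators are shown to reach the threshold infinitely often, which
gives convergence at those steps. Fourth, the steps with small denominators are
treated separately. The Chernoff bound can be dropped if no rate is wanted, but
the four stages remain. The companion report \cite{PartI} instead analyzes the
first and second moments of the iterations.

The augmented network is also the basis of later analyses. These include the
journal treatment \cite{HVD}, the rate bound of Su \cite{Su} for a modified
algorithm with outages of bounded length, and the asynchronous version of
Olshevsky, Paschalidis and Spiridonoff \cite{OPS}. Recently, Gerencs\'er and
Szemer\'edi \cite{GS} described the rate through Lyapunov exponents of the
augmented matrices. A recurring difficulty in these works is that the buffers
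are often empty, so that their ratios are undefined and the matrix products need
not become positive.

Our approach is to examine the algorithm at the steps in which no packet is
dropped. Nothing is in transit after such a step, so there is no need to model
the buffers. Between these steps we use a single fact: nonnegative values stay
nonnegative. Writing the error bound as the linear inequality
$|y_k-\pi^*z_k|\le\epsilon z_k$, where $\pi^*$ is the desired limit, makes this
fact sufficient, however small the denominators become. The first, second and
fourth stages above are thereby removed, and the elementary estimate behind the
third also yields the contraction of the error. The only outside result we use
is the second Borel--Cantelli lemma.

Several ingredients are known. Enclosing a vector between two multiples of a
positive vector, and tightening the enclosure with a positive map, is the idea
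behind Birkhoff's contraction theorem \cite{Birkhoff}. Obtaining a contraction
from a uniform lower bound goes back to Markov and Doeblin (see \cite{Seneta}).
Recurring blocks of favorable steps, the emptying of a buffer by a successful
transmission, and the persistence of bounds on the ratios all appear in
\cite{PartII}. The closest argument we know is that of Gerencs\'er and Hendrickx
\cite[proof of Theorem~3]{GH}. They subtract a multiple of the weights from the
values, and show that a successful broadcast from the heaviest node shrinks the
range of the ratios. Their algorithm has no running sums, so dropped mass never
returns and the limit is in general random. What we add is the observation that,
at loss-free steps, a comparison of this kind applies to the running sums
themselves. Centering it at $\pi^*$ also removes the need to choose a heaviest
node or to identify the limit afterwards.

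Section~\ref{s_prelim} recalls the model and the algorithm.
Section~\ref{s_single} proves three properties of a single iteration, and
Section~\ref{s_conv} deduces convergence from them. Section~\ref{s_concl}
discusses the scope of the argument.

\section{Preliminaries}
\label{s_prelim}

This section sets out the model and the algorithm of \cite{PartII}.
Inequalities between vectors, and absolute values of vectors, are understood
entrywise.

\subsection{Network Communication Model}
\label{ss_model}

Let $(\V,\E)$ be a finite, strongly connected directed graph with a self-loop at
every node. Write $\I_i=\{j\mid (j,i)\in\E\}$ for the set of in-neighbors of
node $i$ and $D_i$ for its outdegree, the self-loop being counted in both. At
each step $k\ge1$, link $(i,j)$ is \emph{reliable} with probability
$q_{ij}\in(0,1]$, independently over links and steps. Self-loops may fail like
any other link. Let $d$ be the diameter of the graph, and put
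\[
c=\frac{1}{\max_i D_i},\qquad \gamma=c^{\,d}\in(0,1].
\]

\subsection{Robust Ratio Consensus Algorithm}

Each node $i$ keeps a value $u_k[i]$, a running sum $\sigma_k[i]$ that it
broadcasts, and the latest running sum $\rho_k[j,i]$ that it has heard from each
$j\in\I_i$. Starting from $u_0\in\mathbb{R}^{\V}$, $\sigma_0=0$ and $\rho_0=0$,
the updates for $k\ge1$ are
\begin{align}
\sigma_k[i]&=\sigma_{k-1}[i]+u_{k-1}[i]/D_i, \label{e_sigma}\\
\rho_k[j,i]&=
\begin{cases}
\sigma_k[j] & \text{if $(j,i)$ is reliable at step $k$},\\
\rho_{k-1}[j,i] & \text{otherwise},
\end{cases} \label{e_rho}\\
u_k[i]&=\sum_{j\in\I_i}\bigl(\rho_k[j,i]-\rho_{k-1}[j,i]\bigr). \label{e_u}
\end{align}
We call $u=(u_k)_{k\ge0}$ a \emph{run}, and $S(u)=\sum_i u_0[i]$ its
\emph{mass}. All runs are subject to the same link failures. Since the updates
are linear, a linear combination of runs is again a run.

The algorithm consists of two runs $y$ and $z$, with $z_0\ge0$ and $S(z)>0$.
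Node $i$ uses $y_k[i]/z_k[i]$ as its estimate of
\[
\pi^*=S(y)/S(z).
\]
If all entries of $z_0$ equal $1$, then $\pi^*$ is the average of the entries of
$y_0$.

\section{Positivity Analysis of a Single Iteration}
\label{s_single}

In this section the pattern of link failures is fixed and arbitrary.

\begin{definition}
A step is \emph{clean} if every link is reliable at that step. Step $0$ also
counts as clean.
\end{definition}

By \eqref{e_rho} and the initialization,
\begin{equation}
\rho_s[j,i]=\sigma_s[j]\quad\text{for every link $(j,i)$ and every clean step $s$.}
\label{e_clean}
\end{equation}
The next lemma shows that the nodes hold all the mass at a clean step, that
nonnegativity at such a step persists, and that $d$ more clean steps bring a
fixed share of the mass to every node.

\begin{lemma}
\label{l_run}
Let $u$ be a run and $s$ a clean step.
\begin{itemize}
\item[(a)] $\sum_i u_s[i]=S(u)$.
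\item[(b)] If $u_s\ge0$, then $u_k\ge0$ for all $k\ge s$.
\item[(c)] If $u_s\ge0$ and steps $s+1,\dots,s+d$ are clean, then
$u_{s+d}[i]\ge\gamma S(u)$ for all $i$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Summing \eqref{e_u}, and then using \eqref{e_clean} and \eqref{e_sigma}, we
get
\[
\sum_{k=1}^{s}\sum_i u_k[i]
=\sum_{(j,i)\in\E}\rho_s[j,i]
=\sum_j D_j\,\sigma_s[j]
=\sum_{k=0}^{s-1}\sum_j u_k[j].
\]
Now cancel the terms common to both sides.

(b) We show by induction on $k\ge s$ that $u_k\ge0$ and that
$\rho_k[j,i]\le\sigma_k[j]$ on every link. This holds for $k=s$ by hypothesis
and \eqref{e_clean}. If it holds for $k-1$, then
$\rho_{k-1}[j,i]\le\sigma_{k-1}[j]\le\sigma_k[j]$. In either case of
\eqref{e_rho} it follows that
\[
\rho_{k-1}[j,i]\le\rho_k[j,i]\le\sigma_k[j],
\]
and so $u_k\ge0$ by \eqref{e_u}.

(c) For $s<k\le s+d$, both $k-1$ and $k$ are clean. Hence \eqref{e_u},
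\eqref{e_clean}, \eqref{e_sigma} and (b) give
\[
u_k[i]=\sum_{j\in\I_i}u_{k-1}[j]/D_j\ \ge\ c\sum_{j\in\I_i}u_{k-1}[j].
\]
Every node $j$ has a walk of length exactly $d$ to $i$, namely a shortest path
padded with self-loops. Applying the inequality $d$ times therefore gives
$u_{s+d}[i]\ge c^{\,d}\sum_j u_s[j]$, and the right side is $\gamma S(u)$ by (a).
\end{IEEEproof}

\section{Convergence Analysis of the Robust Algorithm}
\label{s_conv}

We now apply Lemma~\ref{l_run} to linear combinations of $y$ and $z$.

\begin{theorem}
\label{t_main}
In the model of Section~\ref{ss_model}, let $y_0$ be any real vector, and let
$z_0\ge0$ with $S(z)>0$. With probability $1$, the following hold at every node
$i$:
\begin{itemize}
\item[(i)] $z_k[i]\ge\gamma S(z)$ for infinitely many $k$;
\item[(ii)] $y_k[i]/z_k[i]\to\pi^*$ as $k\to\infty$ through the steps at which
$z_k[i]>0$.
\end{itemize}
\end{theorem}

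\begin{IEEEproof}
Cut the steps $1,2,\dots$ into consecutive blocks of length $d+1$. Each block is
entirely clean with probability $p=\prod_{(i,j)\in\E}q_{ij}^{\,d+1}>0$,
independently of the others. So, with probability $1$, there are infinitely many
clean blocks. Fix such an outcome, and let $t_1<t_2<\cdots$ be the last steps of
the clean blocks.

By Lemma~\ref{l_run}(b) with $s=0$, we have $z_k\ge0$ for all $k$. Parts (c) and
(a) then give
\begin{equation}
\gamma S(z)\le z_{t_r}[i]\le S(z)\quad\text{for all $r$ and $i$,}
\label{e_z}
\end{equation}
which proves (i).

The run $x=y-\pi^*z$ has mass $0$. Let
$\epsilon_r=\max_i|x_{t_r}[i]|/z_{t_r}[i]$, which is the largest error of an
estimate at step $t_r$. Each of the two runs
\[
u=\epsilon_r z\pm x
\]
has mass $\epsilon_rS(z)$ and is nonnegative at the clean step $t_r$. By
Lemma~\ref{l_run}(b), both stay nonnegative, that is,
\begin{equation}
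|x_k|\le\epsilon_r z_k\quad\text{for all $k\ge t_r$.}
\label{e_persist}
\end{equation}
We may therefore apply Lemma~\ref{l_run}(c) to both runs at $s=t_{r+1}-d>t_r$.
Together with \eqref{e_z}, this gives, for all $i$,
\[
\epsilon_r z_{t_{r+1}}[i]-|x_{t_{r+1}}[i]|
\ \ge\ \gamma\epsilon_rS(z)
\ \ge\ \gamma\epsilon_r z_{t_{r+1}}[i].
\]
Thus $\epsilon_{r+1}\le(1-\gamma)\epsilon_r$, and so $\epsilon_r\to0$. By
\eqref{e_persist}, $|y_k[i]/z_k[i]-\pi^*|\le\epsilon_r$ whenever $k\ge t_r$ and
$z_k[i]>0$. This proves (ii).
\end{IEEEproof}

Part (ii) is the strengthened statement at the end of
\cite[Section~VI]{PartII}. In Theorem~1 of \cite{PartII}, node $i$ updates its
estimate only when $z_k[i]\ge\mu=\mu_zc^{\,l}/n$. Here $0<\mu_z\le S(z)$,
$n=|\V|+|\E|$, and $l$ is a number of steps that allows mass from anywhere in
the network to reach any given node. Mass crosses at most one link per step, so
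$l\ge d$ and $0<\mu\le\gamma S(z)$. Hence, almost surely, every node updates
infinitely often by (i), and its estimates converge to $\pi^*$ by (ii). This is
the assertion of that theorem.

\section{Concluding Remarks}
\label{s_concl}

The proof also bounds the speed of convergence. After $r\ge1$ clean blocks,
every estimate is within $(1-\gamma)^{r-1}\epsilon_1$ of $\pi^*$. By the strong
law of large numbers, the number of clean blocks up to step $k$ is almost surely
asymptotic to $pk/(d+1)$, so the convergence is exponential. This rate is very
conservative, since it credits no progress to the other blocks; see \cite{GS}
for rates in terms of Lyapunov exponents.

Randomness entered only in the first paragraph of the proof of
Theorem~\ref{t_main}. Conclusions (i) and (ii) therefore hold for every pattern
of failures that contains infinitely many disjoint stretches of $d+1$ clean
steps, however long the gaps between them and whatever is dropped in those gaps.

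The argument does need steps at which all links work together, which the model
of \cite{PartII} provides. It does not cover schedules that exclude such steps,
as those of \cite{OPS} may, or the extensions to other systems suggested in the
closing remarks of \cite{PartII}.

\end{document}
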